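# Cluster Birth Processes and Perfect Simulation for Stable Pair Potentials at Low Activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect simulation algorithm is given for Gibbs point processes with a stable and regular pair potential. It needs neither local stability, a hard core, nor a finite range, and so it covers the Lennard-Jones process. The activity must lie below an explicit threshold, which is between 1 and $e^2$ times the Procacci–Yuhjtman bound for convergence of the Mayer series. In a real-number model of computation, the expected cost of sampling a window is at most quadratic in its volume, however large the surrounding region is. The cost is linear for cubes in $\mathbb R^d$ when the potential is translation invariant and decays at least like an integrable power.

## 1 Introduction

In the standard models of a gas, particles repel each other at short distances and attract each other at longer ones. Such models are stable: the energy of $n$ particles is at least $-Bn$. They need not be locally stable, since a single new particle may lower the energy by an arbitrarily large amount. This matters for perfect simulation, because local stability is what supplies the dominating process in dominated coupling from the past (Kendall & Møller 2000) and in the clan of ancestors algorithm (Fernández, Ferrari & Garcia 1999).

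Berthelsen & Møller (2002) extend these algorithms by weakening local stability. They require a non-increasing density with respect to a mixed binomial process, whose number of points need not be Poisson. The Lennard-Jones process fails this condition too (Example 1). They show that the simplest of their algorithms takes exponential time in the Poisson case, and they compare the refined versions empirically.

Later running time bounds mainly concern repulsive potentials. Huber (2012) bounds the cost of dominated coupling from the past for the Strauss process. Anand, Göbel, Pappik & Perkins (2023) give a perfect sampler with a linear expected number of iterations for finite-range repulsive potentials under strong spatial mixing, and Göbel et al. (2026) enlarge the range of activities where this holds. Kuchukova, Vempala & Zhang (2026) treat approximate sampling for repulsive potentials of arbitrary range. For stable potentials, Jenssen, Michelen & Ravichandran (2024) approximate the partition function in quasipolynomial time under a zero-freeness assumption. We know of no earlier perfect sampler for general stable potentials with a polynomial running time at any fixed positive activity.

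In this paper local stability is removed for pair potentials below an explicit activity $z_*$. For cubes in $\mathbb R^d$, under translation invariance and power-law decay, the expected running time is linear in the volume. The same algorithm samples windows of the thermodynamic limit exactly. Attracting points are grouped into clusters that only repel each other, and whole clusters are then born in a spatial jump process. Its birth rates are ratios of partition functions. These are never computed; instead we toss coins having them as success probabilities.

Several ingredients come from earlier work.

- The clusters are of the kind used by Hill (1955) and Fortuin & Kasteleyn (1972), and our bound on their weights is a probabilistic form of the tree bound of Procacci & Yuhjtman (2017). Births of composite objects appear in Fernández et al. (1999) and in Section 5 of Berthelsen & Møller (2002).
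- Thinning by ratios of partition functions follows Hofer-Temmel & Houdebert (2019) and Last & Otto (2023).
- The recursion for these ratios, and the square root that makes it contract, are due to Michelen & Perkins (2023), who build on Weitz (2006).
- Recursive exact samplers for spin systems were developed by Anand & Jerrum (2022). For the hard-core model on graphs, Davies & Tan (2026) and Liu, Wang, Yin & Zhou (2026) reach the tree uniqueness threshold by recursively correcting a local approximation.

The last two papers are the closest to our coin construction. We face a continuum of objects of unbounded size, and we use a different mechanism: every recursive call lowers the activity by a random amount, which makes the generations of calls decay factorially.

Section 2 states the result. Section 3 introduces the clusters, Section 4 constructs the coins, and Section 5 assembles the algorithm and bounds its cost. Section 6 shows that on general spaces the threshold cannot be raised by much.

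## 2 Stable pair potentials

Let $S$ be a Polish space with a diffuse $\sigma$-finite measure $\lambda$. Write $\Omega$ for the space of finite subsets of $S$, and $n(x)$ for the cardinality of $x\in\Omega$. For an activity $z>0$, define the measure $\nu_z$ on $\Omega$ by
$$\int F\,d\nu_z=\sum_{n\ge0}\frac{z^n}{n!}\int F(\{\xi_1,\dots,\xi_n\})\,\lambda(d\xi_1)\cdots\lambda(d\xi_n).$$
Let $V:S\times S\to(-\infty,\infty]$ be symmetric and measurable, and put
$$H(x)=\sum_{\{\xi,\eta\}\subseteq x}V(\xi,\eta),\qquad V^\pm=\max(\pm V,0),\qquad f_\pm=1-e^{-V^\pm}.$$
For $\lambda(\Lambda)<\infty$, the Gibbs process on $\Lambda$ has distribution
$$\kappa_\Lambda(dx)\propto \mathbb 1[x\subseteq\Lambda]\,e^{-H(x)}\nu_z(dx).$$
We wish to simulate its restriction to a Borel window $W\subseteq\Lambda$ of known finite measure.

A *draw* from a measure $m$ of total mass $|m|\le1$ is an experiment that fails with probability $1-|m|$, and returns an element of a set $E$ with probability $m(E)$.

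**Conditions:**

(i) (Stability.) There are $B_0,B\ge0$ with $H(x)\ge-B_0-B(n(x)-1)$ for all $x\ne\emptyset$.

(ii) (Regularity.) There are $C_\pm\in(0,\infty)$ with $\int f_\pm(\xi,\eta)\lambda(d\eta)\le C_\pm$ for all $\xi$.

(iii) (Cost model.) Each of the following is one operation: evaluating $V$; testing whether a point lies in $W$ or $\Lambda$; drawing from $\lambda$ normalised on $W$; drawing from $f_\pm(\xi,\cdot)\lambda/C_\pm$; generating a uniform random number; a memory access; and a step of real arithmetic, including $\exp$, $\log$ and rounding.

(iv) (Used only for the linear bound.) $S=\mathbb R^d$, $\lambda$ is Lebesgue measure, $V(\xi,\eta)=V(\xi-\eta)$, and $|V(\xi)|\le C_0|\xi|^{-d-\alpha}$ for $|\xi|\ge R$, where $C_0,\alpha,R>0$.

Set $A=e^BC_-$, $C=e^{B_0}C_+$, and
$$z_*=\frac1{C+eA}\exp\Big(\frac{C}{C+eA}\Big).\tag{1}$$
Throughout, $M$ denotes a constant that may change from line to line. It depends only on $z,B_0,B,C_\pm$, and also on $d,C_0,\alpha,R$ when (iv) is assumed.

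**Theorem 1.** *Assume (i)–(iii) and $0<z<z_*$. For all Borel sets $W\subseteq\Lambda\subseteq S$ with $\lambda(W)<\infty$, the algorithm of Section 5 terminates almost surely and has the following properties.*

1. *If $\lambda(\Lambda)<\infty$, the output is distributed as $X\cap W$ with $X\sim\kappa_\Lambda$. In general, if $\Lambda_j\uparrow\Lambda$ are sets of finite measure containing $W$ and $X_j\sim\kappa_{\Lambda_j}$, then the law of $X_j\cap W$ converges in total variation to the law of the output.*
2. *The expected number of draws of points of $S$ is at most $M\lambda(W)$, and the expected number of operations is at most $M(1+\lambda(W))^2$.*
3. *If (iv) holds and $W$ is a cube, the expected number of operations is at most $M(1+\lambda(W))$.*

We use one result on Bernoulli factories. Given $L>1$, $\varepsilon\in(0,1)$, and independent coins of unknown mean $p\le(1-\varepsilon)/L$, the algorithm of Huber (2016) produces a coin of mean $Lp$. It uses at most $9.5L/\varepsilon$ input coins on average, with a bounded number of operations per input coin.

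**Lemma 1.** *If $L>1$ and $L|m|\le1-\varepsilon$, then a draw from $Lm$ can be made with at most $11L/\varepsilon$ independent draws from $m$ on average.*

*Proof.* Success of a draw is a coin of mean $|m|$. Use such coins to toss a coin of mean $L|m|$. If it shows 0, fail. Otherwise make new draws from $m$ and return the first successful one. The second stage uses $L|m|\cdot|m|^{-1}=L$ draws on average, and none if $m=0$. ∎

**Remarks:**

(a) Stability in the sense of Ruelle (1969) is (i) with $B_0=B$. In that case Procacci & Yuhjtman (2017) prove convergence of the Mayer series in $\mathbb R^d$ for $z<1/(e(C+A))$. With $\vartheta=C/(C+eA)$, the threshold $z_*$ is larger by the factor $e^{\vartheta}(1+(e-1)\vartheta)\in(1,e^2)$.

(b) Under (iv), the draws from $f_\pm\lambda/C_\pm$ need not be assumed available. Rejection from the density proportional to $\min(1,|\xi|^{-d-\alpha})$ gives such draws with a larger known constant in place of $C_\pm$. Lemma 1 reduces that constant to any number above $C_\pm$ at bounded expected cost. This suffices because (1) is continuous in $C_\pm$.

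(c) The constant $M$ given by the proof is large, and no claim is made about practical speed.

**Example 1:** The Lennard-Jones potential $V(\xi)=\beta(|\xi|^{-12}-2|\xi|^{-6})$ on $\mathbb R^3$ satisfies (ii) and (iv), and it satisfies (i) with $B_0=B=14.316\,\beta$ (Yuhjtman 2015). So Theorem 1 applies for every $\beta>0$ and $z<z_*$.

On the other hand, let $\Lambda$ be bounded and contain a ball of radius 2. Suppose that $\kappa_\Lambda$ had a non-increasing density with respect to a mixed binomial process with count distribution $\pi$, as Berthelsen & Møller (2002) require. The density is proportional to $e^{-H(x)}(z\lambda(\Lambda))^n/(n!\,\pi_n)$, where $n=n(x)$. Adding a point at distance nearly 1 from all $n$ points gives
$$\pi_{n+1}/\pi_n\ge z\lambda(\Lambda)e^{\beta n/2}/(n+1),$$
which contradicts $\sum_n\pi_n=1$.

**Example 2:** If $V\ge0$, take $B_0=B=0$ and $C_-$ arbitrarily small. Theorem 1 then covers all $z<e/C_+$, whether or not the range is finite. For finite-range repulsive potentials, the results of Anand et al. (2023) and Göbel et al. (2026) can reach higher activities.

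## 3 Clusters

### 3.1 Reduction to a repulsive process

A *cluster* is an element $\gamma$ of $\Gamma=\Omega\setminus\{\emptyset\}$. Join each pair $\xi,\eta\in\gamma$ independently with probability $f_-(\xi,\eta)$, and let $\chi(\gamma)$ be the probability that the resulting graph is connected. Define
$$w(d\gamma)=e^{-H(\gamma)}\chi(\gamma)\nu_z(d\gamma),\qquad k(\gamma,\gamma')=1-\exp\Big(-\sum_{\xi\in\gamma,\ \eta\in\gamma'}V^+(\xi,\eta)\Big).$$
For measurable $a:\Gamma\to[0,1]$ with $\int a\,dw<\infty$, let
$$Z(a)=\sum_{j\ge0}\frac1{j!}\int\prod_{i<l}\big(1-k(\gamma_i,\gamma_l)\big)\prod_{i=1}^ja(\gamma_i)\,w(d\gamma_i).\tag{2}$$
The terms of (2), divided by $Z(a)$, define a repulsive point process on $\Gamma$, the *cluster process* of $a$. The function $a_\Lambda(\gamma)=\mathbb 1[\gamma\subseteq\Lambda]$ is $w$-integrable when $\lambda(\Lambda)<\infty$, by (i).

**Lemma 2.** *The union of the clusters in the cluster process of $a_\Lambda$ has distribution $\kappa_\Lambda$.*

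*Proof.* The random graph on $x\in\Omega$ has components $\gamma_1,\dots,\gamma_j$ with probability $\prod_i\chi(\gamma_i)\prod e^{-V^-(\xi,\eta)}$, where the second product is over pairs in different components. These probabilities sum to one, and $V+V^-=V^+$. Hence
$$e^{-H(x)}=\sum_{\{\gamma_1,\dots,\gamma_j\}}\prod_ie^{-H(\gamma_i)}\chi(\gamma_i)\prod_{i<l}\big(1-k(\gamma_i,\gamma_l)\big),$$
where the sum is over partitions of $x$. Multiply by a test function of $x$ and integrate with respect to $\nu_z$ over $x\subseteq\Lambda$. By the multinomial formula, the sum over partitions into $j$ blocks becomes $1/j!$ times an integral with respect to $\nu_z^{\otimes j}$ on $\Gamma^j$. ∎

### 3.2 Growing a cluster

For $\eta\in S$, let $w_\eta$ be the image of $e^{-H(x\cup\eta)}\chi(x\cup\eta)\nu_z(dx)$ under $x\mapsto x\cup\eta$. By the definition of $\nu_z$,
$$\int\sum_{\eta\in\gamma}F(\eta,\gamma)\,w(d\gamma)=z\iint F(\eta,\gamma)\,w_\eta(d\gamma)\lambda(d\eta)\qquad(F\ge0).\tag{3}$$

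For $0<t<1$ put $z_t=te^{-t}/A$, and consider the following experiment. Start a queue with $\xi_1=\eta$. When $\xi_i$ is served, make a Poisson($t$) number of draws from $f_-(\xi_i,\cdot)\lambda/C_-$. Accept each resulting point $\zeta$ with probability $\prod_{l<i}(1-f_-(\xi_l,\zeta))$, and append it to the queue. If any draw fails or any point is rejected, the whole experiment fails. When the queue is exhausted, let $\gamma$ be the set of served points. Return $\gamma$ with probability $e^{-H(\gamma)-B_0-B(n(\gamma)-1)}$, which is at most 1 by (i), and fail otherwise.

The number of points involved is at most the total progeny $N_t$ of a Galton–Watson process with Poisson($t$) offspring. This has mean $1/(1-t)$ and an exponential tail.

**Lemma 3.** *The experiment is a draw from $e^{-t-B_0}(z_t/z)^{n(\gamma)-1}w_\eta(d\gamma)$.*

*Proof.* A run that exhausts the queue determines an ordered tree on points $\xi_1,\dots,\xi_n$. If $\xi_i$ has $j_i$ children, the density of this run with respect to $\lambda^{\otimes(n-1)}$ is
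$$e^{-tn}\Big(\frac t{C_-}\Big)^{n-1}\ \prod_{i=1}^n\Big[\frac1{j_i!}\prod_{\zeta\text{ child of }\xi_i}f_-(\xi_i,\zeta)\prod_{l<i}\big(1-f_-(\xi_l,\zeta)\big)\Big].$$
Now explore the random graph on $\gamma=\{\xi_1,\dots,\xi_n\}$ by breadth-first search from $\eta$, listing newly found neighbours in uniformly random order. The product over $i$ is the probability that the search yields the given ordered spanning tree. Its sum over all such trees is $\chi(\gamma)$.

So before the last step, $x=\gamma\setminus\eta$ has law $e^{-t}(z_te^B)^{n(x)}\chi(x\cup\eta)\nu_1(dx)$. Multiplying by the last acceptance probability gives the claim. ∎

The function $z_t$ increases on $(0,1)$, and it equals $z_*$ at $t_*=eA/(C+eA)$. Hence $z=z_{t_0}$ for some $t_0<t_*$, and
$$c:=\frac CA\,\frac{t_0}{1-t_0}<\frac CA\,\frac{t_*}{1-t_*}=e.$$
Let $K(\gamma,d\gamma')=k(\gamma,\gamma')w(d\gamma')$. We have $k\le\bar k$, where $\bar k(\gamma,\gamma')=\sum_{\xi\in\gamma,\eta\in\gamma'}f_+(\xi,\eta)$. By (3), (ii), and Lemma 3 with $t=t_0$,
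$$\int n(\gamma')K(\gamma,d\gamma')\le n(\gamma)\,zC_+\frac{e^{t_0+B_0}}{1-t_0}=c\,n(\gamma).\tag{4}$$

We shall need clusters biased by $h(\gamma)=\sqrt{n(\gamma)}$. Let $t_1=(1+t_0)/2$, and fix a constant
$$b_0\ge e^{t_1+B_0}\sup_{n\ge1}\sqrt n\,(z/z_{t_1})^{n-1}$$
large enough that $b:=zC_+b_0\ge1$. By Lemma 3, the experiment with $t=t_1$, followed by one more rejection step, gives a draw from $h\,w_\eta/b_0$. We call this draw $\mathrm{Grow}(\eta)$.

Given $\gamma$, choose $\xi\in\gamma$ uniformly, draw $\eta$ from $f_+(\xi,\cdot)\lambda/C_+$, let $\gamma'=\mathrm{Grow}(\eta)$, and keep $\gamma'$ with probability $k(\gamma,\gamma')/\bar k(\gamma,\gamma')$. By (3), this is a draw from
$$\widetilde K(\gamma,d\gamma')=\frac{h(\gamma')}{b\,n(\gamma)}K(\gamma,d\gamma').\tag{5}$$

To measure the size of such a step, put $g(\gamma,\gamma')=n(\gamma')$. For the proof of part 3 of Theorem 1, put instead
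$$g(\gamma,\gamma')=n(\gamma')+\log\Big(1+\max_{\zeta\in\gamma'}\operatorname{dist}(\zeta,\gamma)\Big).$$
In both cases,
$$\int g(\gamma,\gamma')^6\,\widetilde K(\gamma,d\gamma')\le M\quad\text{for all }\gamma.\tag{6}$$
Indeed, $n(\gamma')\le N_{t_1}$. Under (iv), the logarithm is at most $\sum_i\log(1+|\Delta_i|)$, summed over the at most $N_{t_1}$ displacements $\Delta_i$ that were drawn. By translation invariance these can be generated independently of the offspring numbers. All moments of $\log(1+|\Delta_i|)$ are bounded, since $f_\pm\le|V|$.

## 4 Coins for ratios of partition functions

In this section we fix $a:\Gamma\to[0,1]$ with $\int a\,dw<\infty$, and assume that a coin of mean $a(\gamma)$ can be tossed for any $\gamma$. The aim is a coin of mean
$$p(a,\gamma)=Z\big(a(1-k(\gamma,\cdot))\big)/Z(a)\in(0,1].$$
The constants $M$ do not depend on $a$.

### 4.1 The recursion and its derivative

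If $a_s$ depends affinely on $s$ and $0\le a_s\le a$, termwise differentiation of (2) gives
$$\frac d{ds}\log Z(a_s)=\int\frac{\partial a_s}{\partial s}(\gamma)\,p(a_s,\gamma)\,w(d\gamma).\tag{7}$$

A *node* is a sequence $v=(\gamma_0,s_1,\gamma_1,\dots,s_j,\gamma_j)$ with $j\ge0$, $\gamma_i\in\Gamma$ and $s_i\in[0,1]$. Write $\gamma_v=\gamma_j$, $n(v)=n(\gamma_j)$, $h(v)=h(\gamma_j)$, and
$$a_v=a\prod_{i=1}^j\big(1-s_ik(\gamma_{i-1},\cdot)\big).$$
Define kernels from $v$ to its extensions $v'=(v,s,\gamma')$ by
$$Q(v,dv')=a_v(\gamma')K(\gamma_v,d\gamma')\,ds,\qquad \widetilde Q(v,dv')=\frac{h(v')}{b\,n(v)}Q(v,dv').$$
A draw from $\widetilde Q(v,\cdot)$ is called a *trial at $v$*. It consists of a draw from (5), a coin of mean $a_v(\gamma')$, and a uniform number $s$. We write $QF(v)=\int F(v')Q(v,dv')$, and similarly for other kernels.

For $\tau\in[0,1]$ let $u_\tau(v)=p(\tau a_v,\gamma_v)^{1/2}$. Integrating (7) along $s\mapsto\tau a_v(1-sk(\gamma_v,\cdot))$ gives
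$$u_\tau=\exp\big(-\tfrac\tau2\,Q(u_\tau^2)\big).\tag{8}$$
Let $I_\tau=\partial_\tau\log u_\tau$. By (7), $|I_\tau(v)|\le\int a\,dw$ for all $\tau$ and $v$. Since $Q(v,\cdot)$ is finite, we may differentiate (8) under the integral:
$$I_\tau=-\tfrac12\,Q\big(u_\tau^2(1+2\tau I_\tau)\big).\tag{9}$$

Let $r=(1+\sqrt{c/e})/2$, so that $\sqrt{c/e}<r<1$, and define
$$y_\tau=\frac{(1-r)u_\tau(1+2\tau I_\tau)}h,\qquad\mu(v)=\frac{b\,n(v)}{2(1-r)},$$
$$P_\tau F=\frac{\tau u_\tau\,Q(u_\tau hF)}{rh}=\frac{bh}r\cdot\tau u_\tau\,\widetilde Q(u_\tau F).\tag{10}$$
The function $y_\tau$ is bounded. The first identity below restates (9), and the second follows by substituting the first into the definition of $y_\tau$:
$$I_\tau=-\mu\,\widetilde Q(u_\tau y_\tau),\qquad y_\tau=(1-r)\frac{u_\tau}h-rP_\tau y_\tau.\tag{11}$$

By (8), $u_\tau^2\cdot\tau Q(u_\tau^2)=-u_\tau^2\log u_\tau^2\le1/e$. The Cauchy–Schwarz inequality therefore gives, for $F\ge0$,
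$$P_\tau F\le\frac1r\Big(\frac{Q(nF^2)}{e\,n}\Big)^{1/2}.\tag{12}$$
In particular, (4) yields
$$P_\tau1\le\sqrt{c/e}\,/\,r=:1-\varepsilon_0<1.\tag{13}$$

### 4.2 Three procedures

The following procedures call each other, and every call uses fresh randomness. They are designed to have means $u_\tau(v)$, $y_\tau(v)$ and $u_\tau(v)/2$, respectively.

**Coin$(\tau,v)$.** Make a Poisson$(2\tau b\,n(v))$ number of trials at $v$, and keep each resulting node $v'$ with probability $1/h(v')$. For each kept $v'$, call Half$(\tau,v')$ twice. Return 0 if both calls return 1 for some $v'$, and return 1 otherwise.

**Sign$(\tau,v)$.** With probability $1-r$, return the product of Coin$(\tau,v)$ and a coin of mean $1/h(v)$. Otherwise draw from $P_\tau(v,\cdot)$. Return 0 if the draw fails, and return $-$Sign$(\tau,v')$ if it gives $v'$.

The draw from $P_\tau(v,\cdot)$ is made by applying Lemma 1, with $L=bh(v)/r$ and $\varepsilon=\varepsilon_0$, to the following *attempt*. Make a trial at $v$, and keep its result $v'$ only if Coin$(\tau,v)$, Coin$(\tau,v')$ and a coin of mean $\tau$ all show 1.

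**Half$(\tau,v)$.** Let $\sigma=\tau-E$, where $E$ is exponential with rate $\mu(v)$. If $\sigma\le0$, return a fair coin. Otherwise make a trial at $v$. Put $Y=0$ if it fails, and put
$$Y=-\mathrm{Coin}(\sigma,v')\,\mathrm{Sign}(\sigma,v')$$
if it gives $v'$. Return the product of Coin$(\sigma,v)$ and a coin of mean $(1+Y)/2$.

Coin is the usual Poisson construction of an exponential probability, as in Beskos & Roberts (2005). Half represents the solution of a differential equation by a branching process, in the tradition of McKean (1975).

### 4.3 Termination and cost

Work at a deep node is more expensive than work at a shallow one, so we give each node the weight
$$\Psi(v)=n(\gamma_0)\prod_{i=1}^j\big(1+\delta g(\gamma_{i-1},\gamma_i)\big),$$
where $\delta\in(0,1]$. Note that $\Psi\ge1$ and
$$n(\gamma_0)+\sum_{i=1}^jg(\gamma_{i-1},\gamma_i)\le\Psi(v)/\delta.\tag{14}$$
By (6),
$$\widetilde Q(\Psi^in^l)\le M\Psi^i\qquad(0\le i\le2,\ 0\le l\le4).\tag{15}$$
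Since $Q\le bn\widetilde Q$, (4) and (6) give $Q(n\Psi^2)\le(c+M\delta)n\Psi^2$, with $M$ independent of $\delta$. Fix $\delta$ so that $c+M\delta\le er^2$. Then (12) and (15) give
$$P_\tau\Psi\le\Psi,\qquad P_\tau(\Psi n^{3/2})\le M\Psi.\tag{16}$$

The *charge* of a run is the sum, over all its procedure calls and trials, of the weight $\Psi$ of the node at which the call or trial is made.

**Proposition 1.** *Coin$(\tau,v)$ terminates almost surely, has mean $u_\tau(v)$, and has expected charge at most $M\Psi(v)n(v)$.*

*Proof.* We repeatedly use Wald's identity in the following form. Whether a call or an attempt is made is decided before its own randomness is drawn, so its expected contribution can be computed conditionally on its being made.

*Step 1: means of ideal runs.* Call a run of one of the procedures *ideal* if every subordinate call of Half$(\sigma,v')$ is answered by an oracle, which returns an independent coin of mean $u_\sigma(v')/2$.

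In an ideal run of Coin, the kept nodes form a Poisson process of intensity $2\tau Q(v,\cdot)$. Each of them produces two ones with probability $u_\tau(v')^2/4$. By (8), the mean of the output is $u_\tau(v)$.

By (10), (13) and Lemma 1, the draws in an ideal run of Sign therefore follow $P_\tau$. The run stops after at most a geometric number of steps. Its mean is
$$\sum_{j\ge0}(-rP_\tau)^j\big((1-r)u_\tau/h\big)(v),$$
which equals $y_\tau(v)$ by (11) and the boundedness of $y_\tau$.

In an ideal run of Half, (11) gives $\mathbb E[Y\mid\sigma]=I_\sigma(v)/\mu(v)$ for $\sigma>0$. Suppressing $v$, the mean of the output is
$$\frac12e^{-\mu\tau}+\frac12\int_0^\tau e^{-\mu(\tau-\sigma)}\big(\mu u_\sigma+\partial_\sigma u_\sigma\big)\,d\sigma=\frac{u_\tau}2,$$
because $u_0=1$.

*Step 2: costs of ideal runs.* Let $\Phi=\Psi n^2$. Define the *load* of an ideal run as its charge plus the sum of $\Phi(v')$ over its oracle calls. By (15) and $Q\le bn\widetilde Q$, Coin at $v$ has expected load at most $M\Psi(v)n(v)$. By (15) again, so does an attempt at $v$.

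A step of Sign at $v$ makes at most $Mh(v)$ attempts on average, so its expected load is at most $M\Psi(v)n(v)^{3/2}$. By (16), a whole run of Sign has expected load at most
$$M\sum_{j\ge0}r^jP_\tau^j(\Psi n^{3/2})(v)\le M\Psi(v)n(v)^{3/2}.$$
Using (15) once more, the expected load of Half$(\tau,v)$ given $\sigma$ is at most $M\Psi(v)n(v)$.

All oracle calls in this run of Half have first argument $\sigma$, and there are none if $\sigma\le0$. The density of $\sigma$ is at most $\mu(v)\le Mn(v)$. Hence there is a constant $M_1$ such that, for every $F\ge0$,
$$\mathbb E\sum_{\text{oracle calls }(\sigma,v')}F(\sigma)\Phi(v')\le M_1\Phi(v)\int_0^\tau F(\sigma)\,d\sigma.\tag{17}$$

*Step 3: removing the oracle.* We use a standard truncation argument (cf. Huber 2015). The calls of Half made directly by the initial Coin$(\tau,v)$ form generation 0. The calls of Half that a call in generation $j$ makes through Coin and Sign, with no other Half in between, belong to generation $j+1$. Let the $J$-truncated run be the one in which the oracle answers generation $J$.

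By Step 1 and backward induction on the generation, every call in the truncated run terminates and returns the correct law. Thus each call of Half before generation $J$ behaves as an ideal run. Iterating (17), the expected sum of $\Phi$ over generation $j\le J$ is at most
$$M\Psi(v)n(v)\,M_1^j/j!.\tag{18}$$
Since $\Phi\ge1$, the probability of reaching generation $J$ tends to zero as $J\to\infty$. The true run and the truncated run agree until that happens. So the true run terminates almost surely and has mean $u_\tau(v)$.

By Step 2, a call of Half at $v'$ has expected charge at most $M\Phi(v')$ when later generations are not counted. Summing (18) over $j$ bounds the expected charge of the truncated run by $M\Psi(v)n(v)$, uniformly in $J$. Fatou's lemma gives the same bound for the true run. ∎

## 5 Perfect simulation

### 5.1 A cluster birth process

Let $\Gamma_W$ be the set of clusters that meet $W$. We construct a pure birth process on $\Gamma_W$ over the time interval $[0,1]$. If $\gamma_1,\dots,\gamma_j$ were born before time $s$, put
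$$\phi_s(\gamma)=\mathbb 1[\gamma\subseteq\Lambda]\prod_{i=1}^j\big(1-k(\gamma_i,\gamma)\big),\qquad a_s=(1-s\mathbb 1_{\Gamma_W})\,\phi_s.$$
The algorithm is as follows.

(I) Generate a Poisson process on $W$ with intensity $zb_0\lambda$, and run Grow at each of its points. Let $D$ be the union of the clusters obtained.

(II) Keep each of these clusters $\gamma$ with probability $1/(h(\gamma)\,n(\gamma\cap W))$, and give it an independent uniform time $s\in[0,1]$.

(III) Go through the kept pairs $(\gamma,s)$ in order of time. Let $\gamma$ be born if a coin of mean $\phi_s(\gamma)$ and two calls of Coin$(1,(\gamma))$, made with $a=a_s$, all show 1.

(IV) Return the points of the born clusters that lie in $W$.

Assume for now that $\lambda(\Lambda)<\infty$. By (3), the pairs kept in (II) form a Poisson process on $\Gamma_W\times[0,1]$ with intensity $w(d\gamma)\,ds$. By Proposition 1, the birth rate at time $s$ is therefore $\phi_s(\gamma)p(a_s,\gamma)w(d\gamma)$ on $\Gamma_W$.

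By (7), the total rate between births is $-\frac d{ds}\log Z(a_s)$. So the probability of no birth between $s$ and $s'$ is $Z(a_{s'})/Z(a_s)$. A birth of $\gamma$ at time $s$ multiplies $Z(a_s)$ by $p(a_s,\gamma)$. These factors telescope, and the probability that the births are exactly $(\gamma_1,s_1),\dots,(\gamma_j,s_j)$, with $s_1<\dots<s_j$, is
$$\frac{Z(a_1)}{Z(a_\Lambda)}\prod_{i<l}\big(1-k(\gamma_i,\gamma_l)\big)\prod_{i=1}^ja_\Lambda(\gamma_i)\,w(d\gamma_i)\,ds_i.$$
Here $a_1=a_\Lambda\mathbb 1_{\Gamma\setminus\Gamma_W}\prod_i(1-k(\gamma_i,\cdot))$ does not depend on the times, and integrating them out gives $1/j!$. The result is exactly what one gets from the cluster process of $a_\Lambda$ by integrating out the clusters that miss $W$. By Lemma 2, the output is distributed as $X\cap W$ with $X\sim\kappa_\Lambda$.

### 5.2 Running time in the general case

We still assume $\lambda(\Lambda)<\infty$. Steps (I) and (II) take $M(1+\lambda(W))$ operations on average, including a bucket sort of the times. Condition on their outcome. By Proposition 1, each cluster $\gamma$ treated in (III) causes an expected charge of at most $Mn(\gamma)^2$, whatever was born earlier. A trial makes at most $M$ draws of points on average. The clusters in (I) satisfy $\mathbb E\sum_\gamma n(\gamma)^2\le M\lambda(W)$, so the expected number of draws is at most $M\lambda(W)$.

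Now count operations. Nodes are stored as linked lists. Outside the trials, the work is bounded by a constant per call and per trial. In a trial at $v$, Grow takes $O(N_{t_1}^2)$ operations. The interactions of the new cluster $\gamma'$ with the clusters listed in $v$ take at most $Mn(\gamma')\Psi(v)$ operations, by (14).

It remains to toss the coins of mean $a_s(\gamma')$ or $\phi_s(\gamma')$. Let $x\subseteq D$ be the union of the clusters born so far. Apart from membership checks and the factor $1-s$, such a coin needs one *test* for each $\zeta\in\gamma'$, namely an independent coin of mean
$$\exp\Big(-\sum_{\eta\in x}V^+(\zeta,\eta)\Big).\tag{19}$$
Direct summation performs a test in $O(1+n(D))$ operations. The expected total cost is therefore at most
$$M\,\mathbb E\Big[(1+n(D))\sum_\gamma n(\gamma)^2\Big]+M(1+\lambda(W))\le M(1+\lambda(W))^2.$$

Finally, let $\Lambda$ be arbitrary and $\Lambda_j\uparrow\Lambda$ as in Theorem 1. Run the algorithm for $\Lambda$ and for all the $\Lambda_j$ with the same random inputs. The region enters only through membership checks of single points. Hence any finite initial part of the run for $\Lambda$ coincides with that for $\Lambda_j$ once $j$ is large.

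It follows that the numbers of operations satisfy $T\le\liminf_jT_j$, and likewise for the numbers of draws. By Fatou's lemma, every bound on their means that is uniform in $j$ holds for $\Lambda$. In particular the run for $\Lambda$ terminates almost surely, and its output then equals the output for $\Lambda_j$ for all large $j$. This gives convergence in total variation and proves parts 1 and 2 of Theorem 1.

### 5.3 Running time in the Euclidean case

Assume (iv), and let $W$ be a cube. By the last argument we may take $\lambda(\Lambda)<\infty$, and by part 2 we may assume that the side of $W$ is at least $R$. Only the tests (19) need to be made faster. We use Poisson thinning over cells, in the spirit of the cell-veto method of Kapfer & Krauth (2016).

**A faster test.** Regard $W$ as a torus and map $\mathbb R^d$ onto it periodically. This map does not increase distances. Divide the torus into $2^{Jd}$ equal cubic cells with side in $[R,2R)$. Group them dyadically into boxes of levels $j=0,\dots,J$, where a box of level $j$ contains $2^{jd}$ cells.

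For $\zeta\in\mathbb R^d$, let $U_j$ consist of the points of $D$ that are mapped to the level $j$ box of $\zeta$ or to a box touching it. Then $U_0\subseteq\dots\subseteq U_J=D$. For $j\ge1$, any $\eta\in D\setminus U_{j-1}$ satisfies
$$V^+(\zeta,\eta)\le\omega_j:=C_0(2^{j-1}R)^{-d-\alpha}.$$

The factor of (19) coming from $U_0$ is computed directly. For each $j\ge1$, pick a Poisson$(\omega_jn(U_j))$ number of independent uniform points $\eta\in U_j$. If $\eta\in x\setminus U_{j-1}$, let it veto with probability $V^+(\zeta,\eta)/\omega_j$. The probability of no veto is the remaining factor of (19).

To implement this, sort $D$ once so that every box occupies a contiguous block, and flag the points of $x$ as they are born. For every box of level $j\ge1$, store $G_j=\sum_{i\ge j}\omega_in(U_i)$, which depends only on that box, and put $G_{J+1}=0$. The preparation takes at most $M(\lambda(W)+n(D))$ operations. In a test, generate a unit rate Poisson process on $(0,G_1]$. A point in $(G_{j+1},G_j]$ calls for a pick at level $j$, and this level is found in $j$ steps. Given $D$, the expected cost of a test is thus at most
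$$M\Big(1+n(U_0)+\sum_{j=1}^Jj\,\omega_j\,n(U_j)\Big).\tag{20}$$

**Cost of the tests.** The places where tests occur depend on $D$, so we need a bound that holds everywhere. Let $N_q$ be the number of points of $D$ mapped to the cell $q$. Using the distance on the torus, put
$$\Theta(\xi)=1+\max_q\frac{N_q}{\log(e+\operatorname{dist}(\xi,q))}.$$
The set $U_j$ involves at most $3^d2^{jd}$ cells, all within distance $|\xi-\zeta|+M2^j$ of $\xi$. Since $\sum_jj(j+1)2^{-\alpha j}<\infty$, the expression (20) is at most
$$M\Theta(\xi)\big(1+\log(1+|\xi-\zeta|)\big)\quad\text{for every }\xi\in\mathbb R^d.\tag{21}$$

Suppose that a trial at $v=(\gamma_0,\dots,\gamma_v)$ draws $\gamma'$ from (5), and let $\zeta\in\gamma'$. Follow nearest points back through the clusters of $v$. By (14) and the subadditivity of $\log(1+\cdot)$, we reach a point $\xi\in\gamma_0$ with
$$\log(1+|\xi-\zeta|)\le\Psi(v)/\delta+g(\gamma_v,\gamma').$$
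By (6) and (21), the trial costs at most $M\Psi(v)\max_{\xi\in\gamma_0}\Theta(\xi)$ operations on average. The tests for $\phi_s(\gamma_0)$ are covered by (21) with $\xi=\zeta$. By Proposition 1, the expected total cost is at most
$$M(1+\lambda(W))+M\,\mathbb E\sum_\gamma n(\gamma)^2\sum_{\xi\in\gamma}\Theta(\xi),$$
where $\gamma$ runs over the Poisson process of clusters from (I). Adding a cluster $\gamma$ to that process raises $\Theta$ by at most $n(\gamma)$. By the Mecke formula, the last expectation is at most $M\lambda(W)\sup_\xi\mathbb E\Theta(\xi)$.

It remains to bound $\mathbb E\Theta(\xi)$. Let $N$ be the size of the cluster Grow$(0)$, with $N=0$ on failure. As $N\le N_{t_1}$, we can fix $\theta>0$ with $\mathbb E[Ne^{\theta N}]\le M$. By translation invariance, Grow$(\eta)$ is distributed as $\eta+\mathrm{Grow}(0)$. For fixed $\zeta$, the set of $\eta\in W$ for which $\eta+\zeta$ is mapped to $q$ has measure $\lambda(q)$. The Laplace functional of the Poisson process and the inequality $e^{\theta m}-1\le\theta me^{\theta m}$ now give
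$$\mathbb Ee^{\theta N_q}\le\exp\big(zb_0\,\theta\,\lambda(q)\,\mathbb E[Ne^{\theta N}]\big)\le M.$$
Consequently, when $\theta y\ge d+1$,
$$\mathbb P(\Theta(\xi)>1+y)\le M\sum_q\big(e+\operatorname{dist}(\xi,q)\big)^{-\theta y}\le Me^{-\theta y}.$$
Hence $\sup_\xi\mathbb E\Theta(\xi)\le M$, which completes the proof of Theorem 1. ∎

## 6 Limits to the threshold

Parts 1 and 2 of Theorem 1 hold on every space and use only the constants in (i) and (ii). At that level of generality, and with $B_0=0$, the threshold (1) is nearly optimal. The examples below live on trees and say nothing about any particular potential in $\mathbb R^d$.

**Proposition 2.** *Fix $B_0=0$ and $B,C_+,C_->0$. If $z>1/(eA)$, then $\mathbb E\,n(X\cap W)$ is unbounded over the finite-volume models satisfying (i) and (ii) with $\lambda(W)\le2$. If $z>e/C$, there is a model satisfying (i) and (ii) for which the limit in part 1 of Theorem 1 does not exist.*

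*Proof.* Given a graph, let $S$ consist of one interval of length $m$ for each vertex, with $V=\infty$ inside each interval. Let $V=0$ between the intervals of distinct non-adjacent vertices. This is a lattice gas with fugacity $zm$.

For the first claim, take $\lceil1/m\rceil$ disjoint rooted $\Delta$-ary trees of depth $j$. Put $V=-B$ between adjacent intervals, and $m=C_-/((\Delta+1)(1-e^{-B}))$. Condition (i) holds because a forest on $n$ vertices has at most $n-1$ edges. Condition (ii) holds for large $\Delta$. The odds that a root is occupied are $m\rho_j$, where
$$\rho_0=z,\qquad\rho_{i+1}=z\Big(\frac{1+e^Bm\rho_i}{1+m\rho_i}\Big)^\Delta.$$
As $\Delta\to\infty$, this recursion tends to $\rho_{i+1}=ze^{A\rho_i}\ge zeA\rho_i$, whose iterates diverge. Let $W$ be the union of the root intervals. Then $1\le\lambda(W)\le2$ for large $\Delta$, and $\mathbb E\,n(X\cap W)=\lambda(W)\rho_j/(1+m\rho_j)$. This is arbitrarily large if first $j$ and then $\Delta$ is taken large.

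For the second claim, take the infinite rooted $\Delta$-ary tree, with $V=\infty$ between adjacent intervals and $m=C_+/(\Delta+1)$. Let $W$ be the root interval, and let $\Lambda_j$ consist of the levels up to $j$. The odds $R_j$ that the root is occupied satisfy $R_0=zm$ and $R_{j+1}=zm(1+R_j)^{-\Delta}$. For large $\Delta$ we have $zm>\Delta^\Delta/(\Delta-1)^{\Delta+1}$, so the unique fixed point of this map is repelling (Kelly 1985). The map is injective and $R_0$ is not the fixed point. Hence the orbit never hits the fixed point and cannot converge. ∎

So parts 1 and 2 cannot both be extended beyond $\min(1/(eA),e/C)$. With $\vartheta=C/(C+eA)$,
$$\frac{\min(1/(eA),\,e/C)}{z_*}=\min\Big(\frac{e^{-\vartheta}}{1-\vartheta},\frac{e^{1-\vartheta}}\vartheta\Big)\le(1+e)e^{-e/(1+e)}<1.8.$$
The ratio tends to 1 both when attraction dominates ($\vartheta\to0$) and when repulsion dominates ($\vartheta\to1$). We do not know the exact threshold in between.
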